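# NECESSARY AND SUFFICIENT CONDITIONS FOR PASSING BETWEEN IMPLICIT AND EXPLICIT ITERATIVE METHODS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the implicit and explicit viscosity methods for a nonexpansive mapping composed with $N\ge0$ resolvents. The weights $\alpha_n\in(0,1)$ tend to zero and have divergent sum, the resolvent parameters have positive limits, and no common solution is assumed. We determine exactly the parameter sequences for which convergence of the implicit method implies convergence of the explicit method in every Banach space, and exactly those for which the converse holds. When either condition fails, there is a counterexample in dimension $N+3$, with a uniformly convex norm arbitrarily close to the Euclidean one. For a single mapping, both implications hold for $\alpha_n=1/(n+2)$, and both fail in dimension three whenever $n\alpha_n\to0$.

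**Key Words and Phrases:** Implicit method, explicit method, viscosity approximation, nonexpansive mapping, resolvent, equilibrium problem, Tauberian theorem.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26, 40E05.

## 1. Introduction

Methods for equilibrium and fixed point problems usually come in an implicit and an explicit form. Let $C$ be a nonempty closed convex subset of a real Banach space $X$, let $f:C\to C$ be a contraction, and let $W:C\to C$ be nonexpansive. For $1\le j\le N$, where $N\ge0$, let $\{S^j_r\}_{r>0}$ be nonexpansive self-mappings of $C$ such that

$$\|S^j_{r'}x-S^j_rx\|\le\frac{|r-r'|}{r}\|x-S^j_rx\|,\qquad x\in C,\quad r,r'>0.\tag{1.1}$$

We call such data *admissible*. Inequality (1.1) holds for resolvents of $m$-accretive operators, by the resolvent identity. It also holds for the resolvents [5] of monotone equilibrium problems in Hilbert spaces; see [3, Lemma 3.1].

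The *implicit method* and the *explicit method* are, respectively,

$$z_n=\alpha_nf(z_n)+(1-\alpha_n)WS^1_{r_{1,n}}\cdots S^N_{r_{N,n}}z_n,\tag{1.2}$$

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)WS^1_{r_{1,n}}\cdots S^N_{r_{N,n}}x_n,\qquad x_0\in C.\tag{1.3}$$

Here $\alpha_n\in(0,1)$ and $r_{j,n}>0$. The customary conditions are:

- $(C_1)$ $\alpha_n\to0$;
- $(C_2)$ $\sum_n\alpha_n=\infty$;
- $(C_3)$ $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum_n|r_{j,n+1}-r_{j,n}|<\infty$ for each $j$;
- $(C_4)$ $r_{j,n}\to r_j\in(0,\infty)$ for each $j$.

For $N=0$ and constant $f$, these are the methods of Browder [2] and Halpern [6]. Contractions $f$ were introduced by Moudafi [10]. For equilibrium problems in Hilbert spaces, Colao et al. [4] studied (1.2). Chen, Fan and Xu [3] then proved convergence of (1.3) under $(C_1)$–$(C_4)$, assuming a common solution.

One would like to deduce the convergence of one method from that of the other. For $N=0$, two ways of doing so are classical. Under the condition $|\alpha_{n+1}-\alpha_n|=o(\alpha_n^2)$ of Lions [9], one has $x_n-z_n\to0$ when $C$ is bounded. This condition excludes $\alpha_n=1/(n+2)$. Under Wittmann's conditions $(C_1)$–$(C_3)$ [15], Shioji and Takahashi [11] deduced convergence of Halpern's iteration from that of Browder's path, provided the norm is uniformly Gâteaux differentiable. The related theorems of [12, 16] also rely on smoothness.

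Our aim is to find all parameter sequences for which the deduction is valid with no assumption on the space. Put

$$\lambda_n=(\alpha_n,r_{1,n},\dots,r_{N,n}),\qquad\lambda_\infty=(0,r_1,\dots,r_N),$$

and write $|\cdot|$ for the $\ell^1$ norm. A *block* is a nonempty finite set of consecutive nonnegative integers. The *mass* of a block $I$, and the *oscillation* on $I$ of a sequence $v=\{v_k\}$ in $\mathbb R^d$, are

$$\alpha(I)=\sum_{k\in I}\alpha_k,\qquad\operatorname{osc}(v,I)=\min_{y\in\mathbb R^d}\sum_{k\in I}|v_k-y|.$$

Our first condition says that the parameters are locally close to step sequences.

- **(S)** For each $\varepsilon>0$ there is $K$ such that every block of mass at most $1$ has a partition into at most $K$ blocks $J$ with $\sum_J\operatorname{osc}(\lambda,J)\le\varepsilon$.

The second concerns a *target sequence*, that is, a sequence $\{\mu_n\}$ in $\Lambda:=(0,1)\times(0,\infty)^N$ tending to $\lambda_\infty$. The main example is $\mu_n=\lambda_n$. The condition says that the parameters dwell near every target.

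- **(D)** For each $\varepsilon>0$ there is $h>0$ such that, for every large $n$, some block $I$ satisfies $h\le\alpha(I)\le1$ and $\sum_{k\in I}|\lambda_k-\mu_n|\le\varepsilon\alpha(I)$.

Assume $(C_1)$, $(C_2)$ and $(C_4)$. We prove that convergence of (1.2) implies convergence of (1.3), for all admissible data in all Banach spaces, if and only if (S) holds (Theorem 3.3). The converse implication is valid if and only if (D) holds with $\mu_n=\lambda_n$ (Theorem 4.2). In particular, the smoothness assumption in [11] cannot be dropped or replaced by uniform convexity, even in dimension three with decreasing weights.

The closest earlier results come from game theory. Ziliotto [17] proved a Tauberian theorem for a class of nonexpansive operators: the $n$-stage values converge if and only if the discounted values do. Sufficient conditions for more general weights are given in [7, 18]; see also [13]. The sufficiency parts of our theorems use the device of these papers, namely freezing the parameter on blocks, and the case $N=0$, $\alpha_n=1/(n+2)$ is the analogue of the theorem of [17]. Our main contribution is necessity, for which a counterexample must be built from an arbitrary sequence violating (S) or (D). Earlier low-dimensional examples of oscillating nonexpansive dynamics appear in [8, 14]. For residual bounds for Halpern's iteration in general normed spaces, see [1].

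## 2. Preliminaries

Conditions $(C_1)$, $(C_2)$ and $(C_4)$ are assumed throughout; $(C_3)$ is not. By $(C_2)$, only finitely many blocks of mass at most $1$ begin before a given index. So such a block begins late if it has many elements or contains a large index. We write $a^+=\max\{a,0\}$, and $\#I$ for the cardinality of $I$.

For admissible data and $\lambda=(t,\lambda^1,\dots,\lambda^N)\in\Lambda$, set

$$\Phi_\lambda=tf+(1-t)WS^1_{\lambda^1}\cdots S^N_{\lambda^N}.$$

Let $1-q$ be a contraction constant of $f$, with $0<q\le1$. Then $\Phi_\lambda$ is a $(1-qt)$-contraction. Denote its fixed point by $z(\lambda)$. Thus $z_n=z(\lambda_n)$ and $x_{n+1}=\Phi_{\lambda_n}x_n$.

**Lemma 2.1.** *Let $B\subset C$ be bounded and let $0<a<a'$. There is $L$ such that $\|\Phi_\lambda x-\Phi_\mu x\|\le L|\lambda-\mu|$ for all $x\in B$ and $\lambda,\mu\in(0,1)\times[a,a']^N$.*

*Proof.* By (1.1) with $r=1$, the mappings $S^j_{r'}$, $r'\in[a,a']$, are uniformly bounded on bounded sets. By (1.1) again, they are Lipschitz in $r'\in[a,a']$, uniformly on bounded sets. Now change the coordinates of $\lambda$ one at a time. □

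Our counterexamples are built from the signed distance to a graph. Let $\gamma:\mathbb R^{N+1}\to\mathbb R$ be continuous, with graph $\Gamma$, epigraph $\Gamma_+$ and hypograph $\Gamma_-$. Using $\ell^1$ distances, define

$$D(b,w)=D_\gamma(b,w)=\operatorname{dist}((b,w),\Gamma_+)-\operatorname{dist}((b,w),\Gamma_-).$$

**Lemma 2.2.** *The following hold:*

(a) *$D(b,w)$ has the sign of $\gamma(b)-w$, and $|D(b,w)|=\operatorname{dist}((b,w),\Gamma)\le|\gamma(b)-w|$;*

(b) *$D$ is $1$-Lipschitz, and nonincreasing in $w$;*

(c) *$|D_\gamma-D_{\gamma'}|\le\sup|\gamma-\gamma'|$.*

*Proof.* Every segment from $\Gamma_+$ to $\Gamma_-$ meets $\Gamma$. This gives (a) and the Lipschitz property. Upward translations map $\Gamma_+$ into itself and downward translations map $\Gamma_-$ into itself, which gives monotonicity. Finally, $D_\gamma$ is nondecreasing in $\gamma$, and $D_{\gamma+h}(b,w)=D_\gamma(b,w-h)$ for constants $h$. So (c) follows from (b). □

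Let $X_0=\mathbb R^{N+1}\times\mathbb R\times\mathbb R$, and let $e_0,\dots,e_N$ be the unit vectors of its first factor. Fix $0<\eta\le1$ and a norm $\|\cdot\|_0\le|\cdot|$ on $X_0$ that is a nondecreasing function of the absolute values of the coordinates. We give $X_0$ the norm

$$\|(b,w,s)\|=\|(b,w,s)\|_0+\eta(|b|+|w|).\tag{2.1}$$

The $\ell^1$ norm has this form. If $\|\cdot\|_0$ is Euclidean, then (2.1) is uniformly convex and lies within a factor $1+\eta\sqrt{N+2}$ of the Euclidean norm. Put $\kappa=\eta/4$.

**Lemma 2.3.** *Let $c:\mathbb R^{N+1}\to\mathbb R$ be $1$-Lipschitz, and let $F$ be either of the functions $c(b)\pm|D(b,w)|$. Then the mapping*

$$T(b,w,s)=\big(0,\ w+\kappa D(b,w),\ (s+\kappa^2F(b,w))^+\big)$$

*is nonexpansive on $X_0$.*

*Proof.* Take two points whose three components differ by $\Delta b,\Delta w,\Delta s$. By Lemma 2.2(b), the values of $D$ differ by $e-\theta\Delta w$, where $|e|\le|\Delta b|$ and $0\le\theta\le1$. The second and third components of the images therefore differ, in absolute value, by at most

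$$(1-\kappa\theta)|\Delta w|+\kappa|\Delta b|\qquad\text{and}\qquad|\Delta s|+\kappa^2(2|\Delta b|+\theta|\Delta w|).$$

Hence the distance between the images is at most

$$\|(\Delta b,\Delta w,\Delta s)\|_0+(\kappa+2\kappa^2+\eta\kappa)|\Delta b|+\big(\eta-\kappa\theta(\eta-\kappa)\big)|\Delta w|.$$

Both coefficients are at most $\eta$. □

When $\gamma(0)=c(0)=0$, we define the *test data* associated with $\gamma$ and $F$ by

$$C=X_0,\qquad f\equiv e_0,\qquad S^j_rx=x+re_j,\qquad Wx=T\Big(x-\sum_{j=1}^Nr_je_j\Big),\qquad x_0=0.$$

They are admissible, and $S^j_r$ is the resolvent of the constant operator $-e_j$. With $\alpha_{-1}=0$, put

$$b_n=(\alpha_{n-1},\,r_{1,n}-r_1,\dots,r_{N,n}-r_N).$$

**Lemma 2.4.** *For the test data, the following hold.*

(a) *We have $x_n=(\alpha_{n-1}e_0,w_n,s_n)$, where, with $D_n=D(b_n,w_n)$ and $F_n=F(b_n,w_n)$,*

$$w_{n+1}=(1-\alpha_n)(w_n+\kappa D_n),\qquad s_{n+1}=(1-\alpha_n)(s_n+\kappa^2F_n)^+.\tag{2.2}$$

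*Moreover, $w_n\to0$.*

(b) *If $\lambda\in\Lambda$ has first coordinate $t$, then $z(\lambda)=(te_0,w,s)$, where*

$$s=\kappa^2(1-t)\,F(\lambda-\lambda_\infty,w)^+/t.$$

*As $\lambda\to\lambda_\infty$, we have $w\to0$ and $D(\lambda-\lambda_\infty,w)/t\to0$.*

*Proof.* (a) Substitution gives (2.2). By Lemma 2.2(a), $w_n+\kappa D_n$ lies between $w_n$ and $\gamma(b_n)$, and $\gamma(b_n)\to0$. So for each $\theta>0$ we eventually have

$$(|w_{n+1}|-\theta)^+\le(1-\alpha_n)(|w_n|-\theta)^+.$$

Now apply $(C_2)$.

(b) The fixed point equations are $tw=(1-t)\kappa D$ and $s=(1-t)(s+\kappa^2F)^+$, with $D$ and $F$ evaluated at $(\lambda-\lambda_\infty,w)$. The second gives the formula for $s$. By the first, $w$ and $D$ have the same sign, so $|w|\le|\gamma(\lambda-\lambda_\infty)|\to0$. It then also gives $D/t\to0$. □

## 3. From the Implicit Method to the Explicit Method

For a real sequence $\{v_k\}$, a block $I$ and a function $g:\mathbb R\to\mathbb R$, define

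$$E(g,I)=\inf_{\tau\in\mathbb R^I}\Big\{\sum_{k\in I}|v_k-\tau_k|+\sum_{k,\,k+1\in I}|g(\tau_{k+1})-g(\tau_k)|\Big\}.$$

We call the expression in braces the *cost* of $\tau$ on $I$. It is at least the sum of the costs on any disjoint subblocks. The next lemma is the main step. It shows that a sequence far from step sequences is detected by a single function $g$ of small amplitude.

**Lemma 3.1.** *Let $\varepsilon>0$ and let $M\ge1$ be an integer. Suppose that $\sum_J\operatorname{osc}(v,J)>\varepsilon$ for every partition of $I$ into at most $32M^2$ blocks $J$. Then there is a continuous $g:\mathbb R\to[0,\varepsilon/(2M)]$ with $E(g,I)\ge\varepsilon/64$.*

*Proof.* Put $m=16M^2$ and $\delta=\varepsilon/(2m)$, so that $16M\delta=\varepsilon/(2M)$.

Repeatedly remove from $I$ the shortest initial block with oscillation greater than $2\delta$. This can be done at least $m$ times. Otherwise, separate the last element of each removed block from the rest of that block. Together with the remainder, this partitions $I$ into fewer than $2m$ blocks of total oscillation at most $2m\delta=\varepsilon$, contrary to the hypothesis.

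Keep the first $m$ removed blocks. For each such block $J$, let $\theta_J$ be the mean of $v$ on $J$, and set

$$U_J(y)=\sum_{k\in J}(v_k-y)^+,\qquad V_J(y)=\sum_{k\in J}(y-v_k)^+.$$

Then $U_J(\theta_J)=V_J(\theta_J)\ge\delta$.

Order the blocks by their means, and divide them into $16M$ successive *groups* of $M$ blocks. Let $a_\nu$ and $a'_\nu$ be the least and greatest means in group $\nu$, and let $\bar a_\nu=(a_\nu+a'_\nu)/2$. The open intervals $O_\nu=(a_\nu,a'_\nu)$ are disjoint.

Call a block $J$ of group $\nu$ *split* if $U_J(\bar a_\nu)\ge\delta/4$ and $V_J(\bar a_\nu)\ge\delta/4$. If $J$ is not split, then

$$\sum_{k\in J}\operatorname{dist}(v_k,\mathbb R\setminus O_\nu)\ge\delta/2.\tag{3.1}$$

To see this, assume by symmetry that $\theta_J\le\bar a_\nu$. Then $V_J(\bar a_\nu)\ge\delta$, so $U_J(\bar a_\nu)<\delta/4$. The left side of (3.1) equals $U_J(a_\nu)-2U_J(\bar a_\nu)+U_J(a'_\nu)$, and $U_J(a_\nu)\ge\delta$.

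Put $\xi=\delta/(8\#I)$. There are two cases.

*Case 1: at least $m/2$ blocks are split.* Let $g=\delta\sum_\nu g_\nu$, where $g_\nu$ is continuous and nondecreasing, equals $0$ on $(-\infty,\bar a_\nu-\xi]$, and equals $1$ on $[\bar a_\nu+\xi,\infty)$. Then $0\le g\le16M\delta$.

Take any $\tau$ and a split block $J$ of group $\nu$. If $\tau_k>\bar a_\nu-\xi$ throughout $J$, the cost on $J$ is at least $V_J(\bar a_\nu)-\xi\#J\ge\delta/8$. The same bound holds if $\tau_k<\bar a_\nu+\xi$ throughout $J$. Otherwise $g(\tau_k)$ varies by at least $\delta$ on $J$. Hence $E(g,I)\ge m\delta/16=\varepsilon/32$.

*Case 2: more than $m/2$ blocks are not split.* List the $m$ blocks in their order along $I$, and divide the list into $M$ successive *runs* of $16M$ blocks. Give the groups independent uniform random signs. For a run $R$, let $n_R^\pm$ count its nonsplit blocks whose group has sign $\pm$.

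Each group contains $M$ blocks, so $\mathbb E(n_R^+-n_R^-)^2\le M\cdot16M$. Therefore $\mathbb E\sum_R|n_R^+-n_R^-|\le4M^2=m/4$, and we can fix the signs so that

$$\sum_R\min\{n_R^+,n_R^-\}\ge m/8.$$

The sets $O'_\nu=\{y:\operatorname{dist}(y,\mathbb R\setminus O_\nu)\ge\xi\}$ are compact and disjoint. Choose a continuous $g:\mathbb R\to[0,16M\delta]$ equal to $16M\delta$ on those of positive sign and to $0$ on those of negative sign.

Take any $\tau$, and consider the smallest block containing a run $R$. If on this block $\tau$ visits sets $O'_\nu$ of both signs, its cost there is at least $16M\delta$. Otherwise it avoids all sets of one sign. By (3.1), every nonsplit block of that sign in $R$ then costs at least $\delta/2-\xi\#I\ge\delta/4$. In either event the run costs at least $(\delta/4)\min\{n_R^+,n_R^-\}$. Hence $E(g,I)\ge m\delta/32=\varepsilon/64$. □

**Lemma 3.2.** *If (S) fails, there are test data for which $z(\lambda)\to0$ as $\lambda\to\lambda_\infty$, while $\{x_n\}$ diverges.*

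*Proof.* Oscillation is additive over coordinates, and refining a partition does not increase its total oscillation. So (S) fails for some coordinate $\{v_n\}$ of $\{\lambda_n-\lambda_\infty\}$, say the $j$th, where $0\le j\le N$. Thus there is $\varepsilon>0$ such that, for each $M$, some block $I_M$ of mass at most $1$ satisfies the hypothesis of Lemma 3.1. Since $\#I_M>32M^2$, we have $\min I_M\to\infty$.

Let $\mathcal G$ be the Banach space of bounded continuous functions $\gamma:\mathbb R\to\mathbb R$ with $\gamma(0)=0$. Regard each $\gamma\in\mathcal G$ as a function of the $j$th coordinate of $b$, and form the test data with $F=|D|$. By Lemma 2.4(b), $z(\lambda)\to0$ for every $\gamma$. We select $\gamma$ by Baire's theorem. The set $\mathcal G_0$ of functions vanishing near $0$ is dense in $\mathcal G$.

*Step 1: for a residual set of $\gamma$, $\liminf_n\|x_n\|=0$.* Let $\gamma\in\mathcal G_0$. For large $n$, Lemma 2.2(a) gives $|w_n+\kappa D_n|=|w_n|-\kappa|D_n|$. Then (2.2) yields

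$$|w_{n+1}|+s_{n+1}\le(1-\alpha_n)(|w_n|+s_n),$$

so $x_n\to0$. By Lemma 2.2(b)–(c), each $x_n$ depends continuously on $\gamma\in\mathcal G$. For every $l\ge1$, the set of $\gamma$ with $\|x_n\|<1/l$ for some $n>l$ is therefore open and dense.

*Step 2: for a residual set of $\gamma$, $E(\gamma,I_M)>\varepsilon/100$ for infinitely many $M$.* Each $E(\cdot,I_M)$ is continuous on $\mathcal G$. So it suffices to approximate any $\gamma_0\in\mathcal G_0$ by functions satisfying this inequality with arbitrarily large $M$.

Suppose $\gamma_0$ vanishes on $[-3\rho,3\rho]$, where $\rho>0$. Take $M$ so large that $|v_k|\le\rho$ on $I_M$, and take $g$ from Lemma 3.1. Let $\pi$ and $P$ be the nearest point projections of $\mathbb R$ onto the intervals $[-\rho,\rho]$ and $g([-\rho,\rho])$. The function

$$\gamma=\gamma_0+g\circ\pi-g(0)$$

belongs to $\mathcal G$ and lies within $\varepsilon/(2M)$ of $\gamma_0$.

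Given $\tau$, choose $\tau'_k\in[-\rho,\rho]$ with $g(\tau'_k)=P(\gamma(\tau_k)+g(0))$, taking $\tau'_k=\pi\tau_k$ when $|\tau_k|\le3\rho$. Then $|v_k-\tau'_k|\le|v_k-\tau_k|$ for every $k\in I_M$. Since $P$ is nonexpansive, it follows that $E(\gamma,I_M)\ge E(g,I_M)\ge\varepsilon/64$.

*Step 3: if $x_n\to0$, then $E(\gamma,I_M)\to0$.* Put $I'_M=I_M$ if $j\ge1$, and $I'_M=I_M+1$ if $j=0$. Then $\alpha(I'_M)\le2$, and the $j$th coordinates $b_n^j$, $n\in I'_M$, are the numbers $v_k$, $k\in I_M$, in the same order. By (2.2),

$$\kappa^2|D_n|=s_{n+1}-s_n+\frac{\alpha_ns_{n+1}}{1-\alpha_n},\qquad|w_{n+1}-w_n|\le|D_n|+\frac{\alpha_n|w_{n+1}|}{1-\alpha_n}.$$

So the sums of $|D_n|$ and of $|w_{n+1}-w_n|$ over $I'_M$ tend to zero. Lemma 2.2(a) provides real numbers $\tau_n$ with $|b_n^j-\tau_n|+|w_n-\gamma(\tau_n)|\le|D_n|$. Using them, we get

$$E(\gamma,I_M)\le\sum_{n\in I'_M}\big(3|D_n|+|w_{n+1}-w_n|\big)\to0.$$

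Finally, take $\gamma$ in both residual sets. Then $\{x_n\}$ has a subsequence tending to $0$ but does not tend to $0$. □

We can now prove our first main result.

**Theorem 3.3.** *Let $\{\alpha_n\}\subset(0,1)$ and $\{r_{j,n}\}\subset(0,\infty)$ satisfy $(C_1)$, $(C_2)$ and $(C_4)$. Let $X_0=\mathbb R^{N+3}$ carry any norm of the form (2.1). The following are equivalent.*

(i) *Condition (S) holds.*

(ii) *For all admissible data in every Banach space, if the implicit sequence (1.2) converges in norm to $p$, then so does the explicit sequence (1.3), for every $x_0$.*

(iii) *For all admissible data in $X_0$ with constant $f$, if $z(\lambda)$ converges as $\lambda\to\lambda_\infty$, then (1.3) converges for every $x_0$.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Lemma 3.2.

Assume (i), and let $z_n\to p$. Take $L$ from Lemma 2.1 for the bounded set $\{z_n\}$. Given a block $J=\{m,\dots,n\}$, choose $l\in J$ with $\lambda_l$ nearest to a point attaining $\operatorname{osc}(\lambda,J)$. Then $\sum_{k\in J}|\lambda_k-\lambda_l|\le2\operatorname{osc}(\lambda,J)$. For $k\in J$,

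$$\|x_{k+1}-z_l\|\le(1-q\alpha_k)\|x_k-z_l\|+L|\lambda_k-\lambda_l|.$$

Iterating this inequality gives

$$\|x_{n+1}-p\|\le e^{-q\alpha(J)}\|x_m-p\|+2L\operatorname{osc}(\lambda,J)+2\|z_l-p\|.\tag{3.2}$$

Fix $\varepsilon>0$ and take $K$ from (S). Choose $n_0$ such that $\alpha_l\le1/2$ and $2K\|z_l-p\|\le\varepsilon$ for $l\ge n_0$. Let $I=\{m,\dots,n\}$ have $m\ge n_0$ and $\alpha(I)\le1$. Applying (3.2) along the partition of $I$ given by (S), we obtain

$$\|x_{n+1}-p\|\le e^{-q\alpha(I)}\|x_m-p\|+(2L+1)\varepsilon.\tag{3.3}$$

Cut $\{n_0,n_0+1,\dots\}$ into blocks with masses in $[1/2,1]$. Using (3.3) on these blocks and on their initial segments, we get

$$\limsup_n\|x_n-p\|\le(2L+1)\varepsilon\Big(1+\frac1{1-e^{-q/2}}\Big).$$

Since $\varepsilon$ is arbitrary, (ii) follows. □

## 4. From the Explicit Method to the Implicit Method

In this section $\{\mu_n\}$ is a target sequence, and $t_n$ is the first coordinate of $\mu_n$.

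**Lemma 4.1.** *If (D) fails, there are test data for which $x_n\to0$, while $\{z(\mu_n)\}$ diverges.*

*Proof.* There is $\varepsilon\in(0,1)$ such that, for every $h>0$, infinitely many $n$ satisfy

$$\sum_{k\in J}|\lambda_k-\mu_n|>\varepsilon\alpha(J)\quad\text{for all blocks }J\text{ with }h\le\alpha(J)\le1.\tag{4.1}$$

*Step 1: the data.* Put $\sigma=\varepsilon/32$, $\delta_i=4^{-i}$ and $\rho_0=1$. We choose $n_1<n_2<\cdots$ inductively, writing

$$a_i=\mu_{n_i}-\lambda_\infty,\qquad\rho_i=t_{n_i},\qquad\zeta_i=\tfrac18\min\{\delta_i^2,\rho_{i-1}\}.$$

Let $\mathcal B_i$ be the family of blocks of mass at most $1$ that contain an index $k$ with $|b_k-a_i|<\rho_i/2$. We require that:

(a) (4.1) holds for $n=n_i$ and $h=\delta_i^2$;

(b) $|a_i|\le\zeta_i$, and $|b_k|\le\zeta_i$ and $\alpha_k\le\zeta_i$ on every block of $\mathcal B_i$;

(c) some $t_n$ belongs to $[2\rho_i,\rho_{i-1}/2]$.

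Requirements (b) and (c) hold once $n_i$ is large. For (b), note that $|b_k-a_i|<\rho_i/2$ implies $\rho_i/2<\alpha_{k-1}<3\rho_i/2$. This forces $k$ to be large when $\rho_i$ is small, so the blocks of $\mathcal B_i$ begin late. Each family $\mathcal B_i$ is finite, and the families are disjoint by (b).

For $y\ge0$, let $\varphi(y)=\max\{\sigma-y,\min\{y-\frac12,0\}\}$. Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac18,\infty)$. Define

$$c(b)=\sum_{i\ge1}\rho_i\,\varphi\Big(\frac{|b-a_i|}{\rho_i}\Big),\qquad\gamma(b)=\sum_{i\ge1}\delta_i\,\psi\Big(\frac{|b-a_i|}{\rho_i}\Big).$$

The $i$th terms vanish outside the ball $|b-a_i|<\rho_i/2$. These balls are disjoint and do not contain $0$. Hence $c$ is $1$-Lipschitz, $\gamma$ is continuous, and $c(0)=\gamma(0)=0$. Form the test data with $F=c-|D|$.

By Lemma 2.4(b), the last coordinate of $z(\mu_{n_i})$ tends to $\kappa^2\sigma$. For the infinitely many targets provided by (c), we have $c(\mu_n-\lambda_\infty)=0$, and that coordinate is $0$. So $\{z(\mu_n)\}$ diverges. It remains to prove that $s_n\to0$.

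*Step 2: pointwise bounds.* Let $k\in I\in\mathcal B_i$ and put $u_k=|b_k-a_i|$. Then $u_k\le2\zeta_i$ and $c(b_k)=\rho_i\varphi(u_k/\rho_i)$. We claim that

$$F_k\le0\quad\text{if }w_k\le2\delta_i/3,\tag{4.2}$$

$$F_k\le\sigma\rho_i-u_k/2\quad\text{if }w_k\ge\delta_i/3.\tag{4.3}$$

Let $(\tau,\gamma(\tau))$ be a point of $\Gamma$ nearest to $(b_k,w_k)$.

For (4.2) we may assume $u_k<\sigma\rho_i$, since otherwise $c(b_k)\le0$. If $|\tau-a_i|\ge\rho_i/16$, then $|D_k|\ge\rho_i/32$. If not, then $\gamma(\tau)=\delta_i$, and $|D_k|\ge\delta_i/3\ge\rho_i$. In both cases $|D_k|\ge\sigma\rho_i\ge c(b_k)$.

For (4.3), if $u_k\le\rho_i/4$, then $c(b_k)=\sigma\rho_i-u_k$ and we are done. If $u_k>\rho_i/4$, then $c(b_k)\le0$, and $|D_k|\ge u_k/2$ in each of the following cases.

- If $|\tau-a_i|\le\rho_i/8$, then $|D_k|\ge u_k-\rho_i/8$.
- If $|\tau-a_l|\le\rho_l/8$ for some $l<i$, then $|\tau|\ge7\rho_{i-1}/8\ge7\zeta_i$, so $|D_k|\ge6\zeta_i$.
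- Otherwise $\gamma(\tau)\le\delta_i/4$, so $|D_k|\ge\delta_i/12\ge\zeta_i$.

*Step 3: sums over blocks.* We show that

$$\sum_{k\in I}F_k\le7\delta_i,\qquad I\in\mathcal B_i.\tag{4.4}$$

First let $J=\{m,\dots,m'\}\subset I$ be a block on which $w_k\ge\delta_i/3$, and put $Z=\sum_J|\lambda_k-\mu_{n_i}|$. We have $\rho_i\#J\le\alpha(J)+Z$. Telescoping in the first coordinate gives

$$\sum_Ju_k\ge Z-|\alpha_{m'}-\alpha_{m-1}|\ge Z-\zeta_i.$$

So (4.3) yields

$$\sum_JF_k\le\sigma\alpha(J)-Z/4+\zeta_i\le\delta_i^2.\tag{4.5}$$

The last inequality is immediate if $\alpha(J)<\delta_i^2$, and follows from (a) otherwise.

To prove (4.4), we may assume that its left side is positive. Since $c(b_k)\le2\sigma\alpha_{k-1}$, we then have $\sum_I|D_k|\le4\sigma\le1$. All the numbers $w_k+\kappa D_k$ lie in $[0,1]$, so (2.2) gives $|w_{k+1}-w_k|\le|D_k|+\alpha_k$. Thus $\{w_k\}$ has total variation at most $2$ on $I$.

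Working from the left, cut $I$ into maximal blocks on which $\max w_k-\min w_k\le\delta_i/3$. There are at most $1+6/\delta_i$ of them. On each, either (4.2) applies throughout or (4.5) holds. This proves (4.4).

*Step 4: convergence.* On a block of mass at most $1$ belonging to no $\mathcal B_i$, all $F_k$ are nonpositive. Fix $\theta>0$. By (4.4) and the finiteness of each $\mathcal B_i$, there is $n_0$ such that $\sum_IF_k\le\theta/4$ whenever $\min I\ge n_0$ and $\alpha(I)\le1$. We may also assume $\alpha_k\le1/2$ for $k\ge n_0$. Any block $I$ with $\min I\ge n_0$ splits into at most $2\alpha(I)+1$ blocks of mass at most $1$. Hence

$$\sum_I(\kappa^2F_k-\theta\alpha_k)\le\theta/4-\theta\alpha(I)/2.$$

Whenever $s_{k+1}>\theta$, (2.2) gives $s_{k+1}\le s_k+\kappa^2F_k-\theta\alpha_k$. By $(C_2)$, it follows that $s_m\le\theta$ for some $m\ge n_0$. For any later $n$, summing from the last such index $m\le n$ gives $s_n\le5\theta/4$. Thus $s_n\to0$, and $x_n\to0$ by Lemma 2.4(a). □

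**Theorem 4.2.** *Assume the hypotheses of Theorem 3.3, and let $\{\mu_n\}$ be a target sequence. The following are equivalent.*

(i) *Condition (D) holds.*

(ii) *For all admissible data in every Banach space, if an explicit sequence (1.3) converges in norm to $p$, then $z(\mu_n)\to p$.*

(iii) *For all admissible data in $X_0$ with constant $f$, if an explicit sequence (1.3) converges, then $\{z(\mu_n)\}$ converges.*

*Proof.* By Lemma 4.1, only the implication from (i) to (ii) needs proof. Let $x_n\to p$, and take $L$ from Lemma 2.1 for the set $\{x_n\}$ and a parameter range containing all $\lambda_n$ and $\mu_n$.

Fix $0<\varepsilon\le1/2$, and take $h$ and blocks $I_n$ from (D). For a fixed block $I$, we have $\sum_I|\alpha_k-t_n|\to\alpha(I)$. So no block occurs infinitely often among the $I_n$, and $\min I_n\to\infty$. Hence

$$d_n:=\sup_{k\ge\min I_n}\|x_k-p\|\to0.$$

Write $z=z(\mu_n)$. For each $k$,

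$$\|x_{k+1}-z\|\le(1-qt_n)\|x_k-z\|+L|\lambda_k-\mu_n|.$$

Summing over $I_n$ gives

$$qt_n\,\#I_n\,(\|z-p\|-d_n)\le2d_n+L\varepsilon\alpha(I_n).$$

Since $t_n\#I_n\ge\alpha(I_n)/2\ge h/2$, we get $\limsup_n\|z(\mu_n)-p\|\le2L\varepsilon/q$. Let $\varepsilon\to0$. □

The two conditions are easy to decide for the usual parameters.

**Lemma 4.3.** (a) *Suppose that, for some $B>0$ and all $n$ and $j$,*

$$\Big|\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big|\le B,\qquad|r_{j,n+1}-r_{j,n}|\le B\alpha_n^2.\tag{4.6}$$

*Then (S) holds, and (D) holds for $\mu_n=\lambda_n$. If $N=0$, then (D) holds for every target sequence.*

(b) *If $n\alpha_n\to0$, then (S) fails, and (D) fails for every target sequence.*

*Proof.* (a) Let $0<h\le1/4$ with $Bh\le1/2$, and put $J_m=\{m,\dots,m+\lfloor h/\alpha_m\rfloor\}$. For $k\in J_m$ we have $|\alpha_m/\alpha_k-1|\le Bh$. Hence $2\alpha_m/3\le\alpha_k\le2\alpha_m$ and $|r_{j,k}-r_{j,m}|\le4Bh\alpha_m$. It follows that

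$$|\lambda_k-\lambda_m|\le(1+6N)Bh\,\alpha_k,\qquad2h/3\le\alpha(J_m)\le2(h+\alpha_m).$$

Taking $h$ small gives (D) for $\mu_n=\lambda_n$. A block of mass at most $1$ splits into at most $1+3/(2h)$ blocks of the form $J_m$, the last possibly truncated. This gives (S).

If $N=0$ and $t$ is small, choose $m$ with $|1/\alpha_m-1/t|\le B$. Then $|t-\alpha_m|\le Bt\alpha_m$, so $\sum_{J_m}|\alpha_k-t|\le B(h+2t)\alpha(J_m)$. This gives (D) for every target sequence.

(b) Either condition provides $h>0$ and blocks $J$, beginning arbitrarily late, such that

$$\alpha(J)\ge h,\qquad\operatorname{osc}(\lambda,J)\le\alpha(J)/4.\tag{4.7}$$

For (D), take the blocks $I_n$ in the proof of Theorem 4.2 with $\varepsilon=1/4$. For (S), take $\varepsilon=1/16$ and partition a late block with mass in $[1/2,1]$. The pieces of mass less than $h:=1/(8K)$ have total mass at most $1/8$. Those violating the second inequality in (4.7) have total mass at most $1/4$. So some piece remains.

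For such a block $J$, choose $t$ with $\sum_J|\alpha_k-t|\le\alpha(J)/4$. Then $t\#J\ge3\alpha(J)/4$, and at least a third of the indices in $J$ satisfy $\alpha_k\ge t/2$. The largest of them has $(k+1)\alpha_k\ge t\#J/6\ge h/8$. This contradicts $n\alpha_n\to0$. □

For a single mapping, $z(t)$ is the solution of $z=tf(z)+(1-t)Wz$, and we obtain the following.

**Corollary 4.4.** *Let $N=0$, and let $\{\alpha_n\}\subset(0,1)$ satisfy $(C_1)$ and $(C_2)$.*

(a) *If $\{1/\alpha_{n+1}-1/\alpha_n\}$ is bounded, then, in every Banach space, $\{x_n\}$ converges in norm if and only if $z(t)$ converges in norm as $t\to0$. The limits agree.*

(b) *If $n\alpha_n\to0$, then each implication fails for some nonexpansive self-mapping of a compact convex subset of the three-dimensional space $X_0$, with constant $f$.*

*Proof.* Combine Lemma 4.3 with Theorems 3.3 and 4.2 for (a), and with Lemmas 3.2 and 4.1 for (b). The test data with $N=0$ satisfy $W0=0$, so they may be restricted to the closed ball of radius $\|e_0\|$ about $0$. □

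Part (b) applies to $\alpha_n=1/((n+3)\log(n+3))$, which is decreasing and satisfies $(C_1)$–$(C_3)$. Since $\mathbb R^3$ with the $\ell^1$ norm embeds isometrically in $\ell^1$, $L^1[0,1]$, $c_0$ and $C[0,1]$, counterexamples exist in each of these spaces.

Finally, we return to the setting of [3, 4], now without a common solution.

**Corollary 4.5.** *Let $C$ be a nonempty closed convex subset of a Hilbert space, and let $S^j_r$ be the resolvents of bifunctions on $C$ satisfying conditions $(A_1)$–$(A_4)$ of [3]. Let $W:C\to C$ be nonexpansive and $f:C\to C$ a contraction. Assume $(C_1)$, $(C_2)$, $(C_4)$ and (4.6). Then (1.2) converges in norm if and only if (1.3) does, and the limits agree.*

*Proof.* The data are admissible by [3, Lemmas 2.2 and 3.1]. Apply Lemma 4.3(a) and Theorems 3.3 and 4.2. □

**Remark 4.6.** The necessity statements concern all admissible data in all Banach spaces, or in $X_0$. We do not assert them for Hilbert spaces. For $N\ge1$, the test data use accretive operators without zeros, so we also do not assert that the restrictions on $\{r_{j,n}\}$ remain necessary when a common solution is required. For $N=0$, all our counterexamples have fixed points.
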